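# The deterministic evaluation complexity of the nonlinear complementarity problem on $S^n\times R^m_+$ under Walras' law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simplicial algorithm for the nonlinear complementarity problem on $S^n\times R^m_+$. The function is continuous and obeys Walras' law, and beyond some activity level $Y$ it satisfies a condition weaker than that of Hofkes (1988). The output has accuracy $\epsilon$, with excess supplies measured relative to one plus the total activity level. Let $1/N$ be a distance over which the function varies by at most $\epsilon/20$. For all fixed $n,m\ge1$ we bound the number of function evaluations in terms of $N$ and $Y$. For large $N$ and $Y$ we prove that no deterministic algorithm does better by more than a constant factor. For $m=2$, for example, the optimal order is $N^{n+1}+\log Y$, whereas bisection on a uniform grid uses order $N^{n+1}Y$.

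## 1. Introduction

Since Scarf (1967), equilibria have been approximated by searching a triangulation for a complete simplex. For economies with nonlinear production the search takes place in $S^n\times R^m_+$, the product of the price simplex and the space of activity levels. Hofkes (1988) introduced a path following algorithm on this set. Her theorems 4.5 and 4.6 show that it stays in a compact set and reaches an approximate solution. They assume nondegeneracy, and that every activity makes a loss of at least some $\psi>0$ above a certain level. Yamamoto and Yang (1993) proposed an algorithm with more rays on the same set, and Dai, van der Laan, Talman and Yamamoto (1991) treated unbounded polyhedra.

If activity levels up to $Y$ must be considered and the mesh is $1/N$, a uniform triangulation has order $N^{n+m}Y^m$ simplices. The best general method we know of saves one dimension by bisecting the domain and computing a parity on each cut; see Chen and Deng (2008) and Friedl, Ivanyos, Santha and Verhoeven (2005). On the present domain it uses order $N^{n+m-1}Y^{m-1}$ evaluations for $m\ge2$, and $N^n\log Y$ for $m=1$. For Brouwer fixed points on a cube this method is optimal (Hirsch, Papadimitriou and Vavasis (1989), Chen and Deng (2008)).

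We show that Walras' law permits a large further saving. For fixed $n,m\ge1$, with the convergence assumption and the notion of accuracy of section 2, the worst-case number of evaluations of the best deterministic algorithm has, for large $N$ and $Y$, the order

$$
B(N,Y)=\begin{cases}
N^n+\log\log Y & m=1\\
N^{n+1}+\log Y & m=2\\
N^{n+m-1}+N^{m-1}Y^{m-2} & 3\le m<n+2\\
N^{n+m-1}\log\log Y+N^{m-1}Y^{m-2} & m=n+2\\
N^{n+m-1}Y^{m-n-2}+N^{m-1}Y^{m-2} & m>n+2.
\end{cases}\tag{1.1}
$$

The reason is as follows. If activities with total level $r$ make a unit profit of order $\epsilon$, Walras' law forces an excess supply of order $\epsilon r$. This slack allows the commodity markets to be examined on a mesh $r$ times coarser than the one needed for the profits. The coarse mesh singles out a set of dimension $m-1$, and only that set is subdivided finely. We also prove that the saving is impossible for $m\geq 2$ if excess supplies must be at most $\epsilon$ in absolute terms. Throughout we count function evaluations, not arithmetic operations.

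Section 2 states the problem and the assumptions, and section 3 constructs the triangulation. Section 4 gives the algorithm and the theorems on accuracy, convergence and cost. Section 5 proves the lower bound.

## 2. The problem

Let $S^n=\{p\in R^{n+1}_+\mid \sum_i p_i=1\}$ and $|y|=\sum_j y_j$, and let $\|\cdot\|$ be the maximum norm. Let $v=(z,x):S^n\times R^m_+\to R^{n+1}\times R^m$ be continuous and satisfy Walras' law

$$p\cdot z(p,y)+y\cdot x(p,y)=0.\tag{2.1}$$

The problem is to find a point with $v(p,y)\le0$. We call $(p,y)$ an *$\epsilon$-solution* if at this point

$$
\begin{aligned}
&z_i\le\epsilon\ \text{ for all } i, &\qquad& z_i\ge-\epsilon(1+|y|)\ \text{ if } p_i>0,\\
&x_j\le\epsilon\ \text{ for all } j, && x_j\ge-\epsilon\ \text{ if } y_j>0.
\end{aligned}\tag{2.2}
$$

Fix $\epsilon>0$ and $Y\ge16$.

**Convergence Assumption.** If $|y|\ge Y$ and $z(p,y)\le0$, then $x_j(p,y)\le\epsilon/2$ for some $j$ with $y_j>0$.

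Boundary conditions of this kind are classical in existence theory; compare Eaves (1971). Hofkes assumes that $x_j<-\psi$ whenever $y_j>y_j^{max}$. This implies our assumption for every $\epsilon$ and every $Y>\sum_j y_j^{max}$. Our assumption also holds if $p\cdot z\ge-c$ everywhere and $Y\ge2c/\epsilon$, since then $y\cdot x\le c$.

Put $\eta=\epsilon/20$. By uniform continuity there is a $\delta\in(0,\frac12]$ such that, on the convex set $\{(p,y)\mid |y|\le2Y+1\}$,

$$\|w-w'\|\le\delta\quad\text{implies}\quad\|v(w)-v(w')\|\le\eta.\tag{2.3}$$

We write $N=1/\delta$. The algorithm is given $\epsilon$, $\delta$ and $Y$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$ and $m$, and logarithms have base 2.

## 3. The two-level triangulation

We parametrize simplices by cubes. For $s\in[0,1]^k$ let

$$\varphi_i(s)=\min\{1,\max\{0,2s_i-\tfrac12\}\}\quad(i\le k),\qquad \varphi_{k+1}(s)=1-\max_{i\le k}\varphi_i(s),$$

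where an empty maximum is zero. Since $\sum_i\varphi_i\ge1$, the map $\pi=\varphi/\sum_i\varphi_i$ into $S^k$ is Lipschitz. Let $A(s)$ consist of the indices $i\le k$ with $s_i>0$, together with $k+1$ if all $s_i<1$. This set is nonempty, and

$$\pi_i(s')>0\ \text{ and }\ \|s-s'\|\le\tfrac14\quad\text{imply}\quad i\in A(s).\tag{3.1}$$

Let $J$ be the least integer with $2^{J-1}\ge1+Y$. Define $r(t)=2^{t-1}-1$ on $[1,J]$, and extend it by the constant values $0$ on $[0,1]$ and $r(J)$ on $[J,J+1]$. Then $Y\le r(J)\le2Y+1$. The algorithm works on the box

$$\mathcal D=[0,1]^n\times[0,1]^{m-1}\times[0,J+1].$$

A point $\omega=(s,b,t)$ of $\mathcal D$ represents the point $\Phi(\omega)=(\pi(s),\,r(t)\pi(b))$ of $S^n\times R^m_+$. For $j=0,\dots,J$, *layer* $j$ is the part of $\mathcal D$ with $j\le t\le j+1$. On it we have $2^{j-1}\le1+r(t)\le2^j$.

**Definition 3.1**

Let $h\le\frac14$ be a power of two and let $h_j=\min\{\frac14,2^jh\}$. Divide layer $j$ into rectangular *cells* with side $h_j$ in the $s$-coordinates and side $h$ in the other coordinates. On the hyperplane between two layers use the faces of the finer grid. In order of increasing dimension, triangulate each face and each cell by joining its centre to its boundary. The resulting simplices are called *coarse*.

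Since $h_j\le2h_{j-1}$, every cell contains $O(1)$ coarse simplices. Fix a linear order of all coarse vertices.

**Definition 3.2**

Use the order of its vertices to identify a coarse $d$-simplex affinely with $\{1\ge\xi_1\ge\dots\ge\xi_d\ge0\}$. The hyperplanes $\xi_i\in2^{-l}\mathbb Z$ and $\xi_i-\xi_{i'}\in2^{-l}\mathbb Z$ divide it into $2^{ld}$ simplices, its *pieces of level $l$*. The pieces of level $J$ are called *fine*.

This is the subdivision of Freudenthal (1942). It agrees on common faces, and each level refines the previous one.

For $w=(p,y)$, let $\langle w\rangle$ be obtained by rounding $p_1,\dots,p_n,y_1,\dots,y_m$ down to multiples of $h$ and adjusting $p_{n+1}$.

**Lemma 3.3**

One can choose $h$ with $1/h=O(N)$ such that:

(i) the image under $\Phi$ of a cell of layer $j$ has diameter at most $2^{j-1}\delta$;

(ii) $\|\langle\Phi(\omega)\rangle-\Phi(\omega')\|\le\delta$ if $\omega$ and $\omega'$ lie in one fine simplex;

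(iii) on a $d$-dimensional piece of level $l$ in layer $j$, the map $\langle\Phi(\cdot)\rangle$ takes $O(1+2^{(j-l)d})$ values.

**Proof**

When a cell of layer $j$ is rescaled to a unit cube, $\Phi$ has Lipschitz constant $O(2^jh)$ on it, and its pieces of level $l$ have diameter $O(2^{-l})$. Rounding moves a point by $O(h)$. So (i) and (ii) hold when $h/\delta$ is below a suitable constant. A piece as in (iii) is a union of $O(1+2^{(j-l)d})$ pieces of level $\max\{l,j\}$. Each of these has an image of diameter $O(h)$, which is rounded to $O(1)$ points. □

## 4. The algorithm

We use two labellings. Ties are broken in favour of the least index, and no nondegeneracy assumption is needed.

**Definition 4.1**

For a coarse vertex $\omega=(s,b,t)$ let

$$\underline z(\omega)=\min_{i\in A(s)}z_i(\Phi(\omega)),\qquad
\Theta(\omega)=\begin{cases}\max_j x_j(\Phi(\omega))& \text{if } r(t)\le1\\ -2\eta(1+r(t))& \text{if } r(t)>1.\end{cases}$$

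The *coarse label* of $\omega$ is $*$ if $t=J+1$, or if $t>0$ and $\underline z(\omega)>\Theta(\omega)$. Otherwise it is the index in $A(s)$ that attains $\underline z(\omega)$.

The *fine label* of any point $\omega=(s,b,t)$ is the index $j\in A(b)$ that minimizes $x_j(\langle\Phi(\omega)\rangle)$.

A fine $(m-1)$-simplex is *complete* if its vertices carry all $m$ fine labels and it lies in a coarse simplex whose vertices carry all $n+2$ coarse labels.

**Theorem 4.2**

Under the convergence assumption and (2.3), if $\omega^*$ is a vertex of a complete simplex, then $\Phi(\omega^*)$ is an $\epsilon$-solution.

**Proof**

Write $w^*=\Phi(\omega^*)=(p,y)$ and put

$$r=|y|,\qquad\rho=1+r,\qquad\zeta=\max_i z_i(w^*),\qquad\xi=\max_j x_j(w^*).$$

Let $\sigma$ be the coarse simplex of definition 4.1, lying in a cell of layer $j$. By lemma 3.3(i) and (2.3), $v\circ\Phi$ differs on $\sigma$ from $v(w^*)$ by at most $\lceil2^{j-1}\rceil\eta\le\eta\rho$. Moreover, $\rho/2\le1+r(t)\le2\rho$ on $\sigma$.

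Let $\omega=(s,b,t)$ be a vertex of $\sigma$ whose label $i$ satisfies $z_i(w^*)=\zeta$. If $p_k>0$, then $k\in A(s)$ by (3.1), so $z_k(\Phi(\omega))\ge z_i(\Phi(\omega))$. The same argument applies to the fine labels, using lemma 3.3(ii). Hence

$$z_k(w^*)\ge\zeta-2\eta\rho\ \text{ if } p_k>0,\qquad x_k(w^*)\ge\xi-2\eta\ \text{ if } y_k>0.\tag{4.1}$$

Walras' law now gives

$$0\le\zeta+r\xi\le4\eta\rho.\tag{4.2}$$

Since $\omega$ is not labelled $*$, one of three cases occurs.

- If $t=0$, then $r=0$ and $\zeta\le4\eta$.
- If $t>0$ and $r(t)\le1$, then $r\le3$ and $\zeta\le\xi+2\eta\rho$. By (4.2), $\rho\zeta\le\zeta+r\xi+2\eta\rho r\le10\eta\rho$ and $\rho\xi\ge\zeta+r\xi-2\eta\rho\ge-2\eta\rho$.
- If $r(t)>1$, then $\zeta\le-2\eta(1+r(t))+\eta\rho\le0$, and so $r\xi\ge0$.

Thus $\zeta\le10\eta$, and $\xi\ge-2\eta$ if $r>0$.

Next let $\omega'=(s',b',t')$ be a vertex of $\sigma$ labelled $*$. Suppose $t'=J+1$. Then $r(t)=r\ge Y$, and $\zeta\le0$ by the third case above. The convergence assumption and (4.1) give $\xi\le12\eta$.

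Suppose $t'<J+1$. Any $k$ with $p_k>0$ lies in $A(s')$, so $\zeta\ge\underline z(\omega')-\eta\rho>\Theta(\omega')-\eta\rho$. There are two cases.

- If $r(t')\le1$, then $\zeta\ge\xi-2\eta\rho$, and (4.2) gives $\rho\xi\le6\eta\rho$.
- If $r(t')>1$, then $t'>2$, so $j\geq 2$ and $r\ge1$. Now $\zeta\ge-5\eta\rho$, and (4.2) gives $r\xi\le9\eta\rho\le18\eta r$.

In every case $\xi\le18\eta$, and therefore $\zeta\ge-r\xi\ge-18\eta\rho$. Together with (4.1), these bounds on $\zeta$ and $\xi$ yield (2.2). □

To find a complete simplex we use chains modulo 2, with boundary operator $\partial$. For a coarse simplex $\sigma=[\omega_0,\dots,\omega_d]$ with increasing vertices and $d\ge n+1$, put

$$\Lambda\sigma=\begin{cases}[\omega_{n+1},\dots,\omega_d]&\text{if }\omega_0,\dots,\omega_{n+1}\text{ have distinct coarse labels}\\0&\text{otherwise,}\end{cases}$$

and extend $\Lambda$ linearly. This is a cap product; see Hatcher (2002, section 3.3).

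**Definition 4.3**

Let $L\subseteq\{1,\dots,m\}$ and let $c$ be a coarse chain of dimension $n+|L|$. For $L\ne\emptyset$, let $I_L(c)$ be the number modulo 2 of fine pieces of $\Lambda c$ whose set of fine vertex labels is $L$. Let $I_\emptyset(c)$ be the number modulo 2 of simplices of $c$ with coarse labels $1,\dots,n+1$.

**Lemma 4.4**

If all fine labels on $c$ belong to $L$, and $l\in L$, then $I_L(c)=I_{L\setminus\{l\}}(\partial c)$.

**Proof**

We use the usual counting rule. If $k$ vertices have labels from a set of $k$ labels, then the number of facets carrying all labels but a prescribed one is odd exactly when the vertices carry all $k$ labels. For $|L|=1$ the lemma is this rule applied to the coarse labels.

For $|L|\ge2$ the lemma follows from the rule applied to the fine labels, once we know that $\partial\Lambda\sigma=\Lambda\partial\sigma$ for $d\ge n+2$. For $i\le n+2$, let $f_i=1$ if $\omega_0,\dots,\omega_{n+2}$ without $\omega_i$ have distinct labels, and $f_i=0$ otherwise. Either none or two of the $f_i$ equal one, so $\sum_{i\le n+1}f_i=f_{n+2}$ modulo 2. Hence

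$$\Lambda\partial\sigma=\sum_{i\le n+1}f_i\,[\omega_{n+2},\dots,\omega_d]+f_{n+2}\sum_{i\ge n+2}[\omega_{n+1},\dots,\hat\omega_i,\dots,\omega_d]=\partial\Lambda\sigma.\qquad\square$$

Put $L_i=\{i+1,\dots,m\}$ and $I=I_{L_0}$. We identify a triangulated box with the sum of its coarse simplices of top dimension. A box with $I=1$ contains a complete simplex. Let $\mathcal D^i$ be the face $b_1=\dots=b_i=0$ of $\mathcal D$, with $\mathcal D^0=\mathcal D$.

**Lemma 4.5**

For $j=1,\dots,J+1$,

$$I(\mathcal D\cap\{t\le j\})=1+\sum_{i=0}^{m-1}I_{L_{i+1}}(\mathcal D^i\cap\{t=j\}).\tag{4.3}$$

In particular, $I(\mathcal D)=1$.

**Proof**

The fine labels on $\mathcal D^i$ lie in $L_i$. Apply lemma 4.4 to $\mathcal D^i\cap\{t\le j\}$ with $l=i+1$. The facets $s_k=0$ and $s_k=1$ contribute nothing, since they lack the coarse labels $k$ and $n+1$ respectively.

Let $i\le m-2$. The facet $t=0$ lacks the label $*$, a facet $b_k=1$ lacks the fine label $m$, and a facet $b_k=0$ with $k\ge i+2$ lacks the fine label $k$. What remains is

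$$I_{L_i}(\mathcal D^i\cap\{t\le j\})=I_{L_{i+1}}(\mathcal D^i\cap\{t=j\})+I_{L_{i+1}}(\mathcal D^{i+1}\cap\{t\le j\}).$$

For $i=m-1$ the facets $t=j$ and $t=0$ remain. The latter is the cube $[0,1]^n$ with labels in $A(s)$, and it contributes 1 by the cubical Sperner lemma (Kuhn (1960)). Indeed, boundary simplices with labels $2,\dots,n+1$ occur only on $s_1=0$, so the counting rule reduces $n$ to $n-1$.

Adding these identities gives (4.3). For $j=J+1$ the sum vanishes, because all coarse labels on that facet are $*$. □

The steps of the algorithm are as follows. Labels are computed only when needed, and values of $v$ are stored.

**Step 1.** By binary search over $0,\dots,J+1$, using (4.3), find $j$ with $I(\mathcal D\cap\{t\le j\})=0$ and $I(\mathcal D\cap\{t\le j+1\})=1$. The value for $j=0$ is zero. Take layer $j$ as the current box.

**Step 2.** Halve all longest sides of the current box, lengths being counted in cells. Compute $I$ for each part from its boundary by lemma 4.4, and keep a part with $I=1$. Repeat until one cell remains. In the same way find a coarse simplex $\sigma$ in this cell with $I(\sigma)=1$.

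**Step 3.** Set $\tau=\Lambda\sigma$. If $m\ge2$, then for $l=1,\dots,J$ replace $\tau$ by one of its pieces of level $l$ that contains an odd number of complete simplices. This parity is found by counting the fine simplices with labels $2,\dots,m$ on the boundary of the piece. Return $\Phi(\omega^*)$ for a vertex $\omega^*$ of $\tau$.

**Theorem 4.6**

Let $v$ be continuous and satisfy (2.1), (2.3) and the convergence assumption. Then the algorithm stays in the set $|y|\le2Y+1$ and returns an $\epsilon$-solution after $O(B(N,Y))$ evaluations of $v$.

**Proof**

The parities are additive, so by lemma 4.5 every step can be carried out and the final $\tau$ is complete. Theorem 4.2 gives the accuracy. It remains to count.

Put $H=1/h$ and $M_j=1/h_j$, so that $M_j\le H$ and $M_j=O(1+2^{-j}N)$. By lemma 3.3(iii), computing $I_L$ with $|L|\le m-1$ on one coarse simplex of layer $j$ takes $O(2^{j(m-2)})$ evaluations if $m\ge2$. It takes $O(1)$ evaluations if $m=1$. So (4.3) costs $O(c_j)$, where

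$$c_j=M_j^nH^{m-1}2^{j(m-2)}=O\big(N^{n+m-1}2^{j(m-n-2)}+N^{m-1}2^{j(m-2)}\big)\quad\text{if }m\ge2,$$

and $c_j=M_j^n=O(1+2^{-jn}N^n)$ if $m=1$.

Step 1 uses $O(\log\log Y)$ distinct values of $j$, all with $2^j=O(Y)$. Sum each of the two terms in the bound for $c_j$ over these values. A term with a nonzero exponent is bounded by a geometric series, and a term with exponent zero acquires a factor $O(\log\log Y)$. The total is $O(B(N,Y))$. For $m=2$ we use here that $N\log\log Y=O(N^2+\log Y)$.

In step 2 let $S=H,H/2,\dots$ be the longest side of the current box. While $S>M_j$, the $s$-facets of the parts lie in those of $\mathcal D$. They contribute nothing to $I$ and are skipped. The other facets contain $O(M_j^nS^{m-1})$ coarse simplices. When $S\le M_j$, the boundaries contain $O(S^{n+m-1})$ coarse simplices. Summing over $S$, step 2 costs $O(c_j)$ if $m\ge2$. If $m=1$ it costs $O(M_j^n(1+\log(H/M_j)))=O(N^n)$.

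Step 3 costs nothing if $m=1$. Otherwise it costs $O(\sum_{l\le J}(1+2^{(j-l)(m-2)}))$ by lemma 3.3(iii). This is $O(\log Y)$ for $m=2$ and $O(Y^{m-2})$ for $m\ge3$. □

Under the assumption of Hofkes we may run the algorithm with $\epsilon/(2Y+3)$ in place of $\epsilon$. The output then satisfies all the inequalities of her theorem 4.6 with $\beta^*=0$, for a mesh that does not depend on $\psi$.

If (2.3) holds on the whole domain, $Y$ need not be known. Run the algorithm with the values $Y_k$ given by $B(N,Y_k)=2^kB(N,16)$, $k=0,1,\dots$, until the output satisfies (2.2). Every run terminates, since lemma 4.5 and the count do not use the convergence assumption. The total cost is still $O(B(N,Y))$.

## 5. The lower bound

Let $\mathcal V$ be the class of functions $v$ with Lipschitz constant 1 that satisfy (2.1) and have $x_j(p,y)\le-\epsilon$ for all $j$ whenever $|y|\ge Y$. These functions satisfy both our convergence assumption and that of Hofkes. For them (2.3) holds with $\delta=\epsilon/20$, so in this section we may write $N=1/\epsilon$.

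**Theorem 5.1**

Let $n,m\ge1$, and let $N$ and $Y$ exceed a constant depending on $n$ and $m$. Consider a deterministic algorithm that has access to $v$ only through evaluations and returns a point with $v\le\epsilon$ for every $v\in\mathcal V$.

(a) It uses $\Omega(B(N,Y))$ evaluations for some $v\in\mathcal V$.

(b) If its output also satisfies $z_i\ge-\epsilon$ whenever $p_i>0$, it uses $\Omega(N^{n+m-1}Y^{m-1})$ evaluations for some $v\in\mathcal V$.

The proof rests on two lemmas. In the constructions we allow $n=0$. An instance with $n=0$ gives an instance for any $n$ by repeating its single component $z$. We write $\mathrm{cl}$ for componentwise truncation to $[-1,1]$, and we put $r=|y|$, $u=y/r$, $\gamma=1/(2n+2m)$ and $K=5/\gamma$.

The first lemma turns a zero point problem into a member of $\mathcal V$. Let $R\ge1$, $2R\le R'\le Y/2$ and $\alpha\in\{1,1/R\}$. Let

$$F=(P_1,\dots,P_n,Q,U_1,\dots,U_{m-1})$$

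be a continuous map from $\{(p,y)\mid R/2\le r\le2R'\}$ to $[-1,1]^{n+m}$ with the following *sign conditions*:

- $P_i=-1$ if $p_i\le\gamma$, and $P_i=1$ if $p_i\ge2\gamma$;
- $U_j=-1$ if $u_j\le\gamma$, and $U_j=1$ if $u_j\ge2\gamma$;
- $Q=-1$ if $r\le R$, and $Q=1$ if $r\ge R'$.

Set $P_{n+1}=U_m=0$. Let $\chi(r)$ equal 1 on $[R,R']$, vanish outside $(R/2,2R')$, and be affine on the two remaining intervals. Define

$$
\begin{aligned}
f&=(1-\chi)\,\mathrm{sign}(R-r)-\alpha\chi Q,\\
z_i&=K\epsilon r\,\big(\alpha\chi\,(p\cdot P-P_i)-f\big),\\
x_j&=K\epsilon\,\big(\chi\,(u\cdot U-U_j)+f\big).
\end{aligned}\tag{5.1}
$$

An evaluation of $v$ requires at most one evaluation of $F$.

**Lemma 5.2**

There is a constant $\mu>0$ with the following property. Suppose that $\epsilon\le\mu$, and that $n=0$ or $\epsilon\alpha R'\le\mu$. Suppose also that the local Lipschitz constants of $P$ and $Q$ are at most $\mu/(\epsilon\alpha r)$, and those of $U$ at most $\mu/\epsilon$. Then $v\in\mathcal V$. Moreover, if $v\le\epsilon$ at some point, and either $\alpha=1$ or $p\cdot z\ge-\epsilon$ there, then $R<r<R'$ and $\|F\|<1$ at that point.

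**Proof**

We have $y\cdot x=K\epsilon rf=-p\cdot z$. Also $x_j=K\epsilon$ for $r\le R/2$ and $x_j=-K\epsilon$ for $r\ge2R'$. On $R/2\le r\le2R'$, both $\chi$ and $u$ have local Lipschitz constant $O(1/r)$, and $r\ge\frac12$. By the product rule $v$ has local Lipschitz constant $O(\mu+\epsilon)$, plus a term $O(\epsilon\alpha R')$ from the factor $p$ if $n\ge1$. So $v\in\mathcal V$ for small $\mu$.

Consider a point as in the statement. Then $r>R/2$, so $1/r\le2\alpha$. From $p\cdot z\le\epsilon$ we get $f\ge-2\alpha/K$. From $u\cdot x\le\epsilon$ if $\alpha=1$, or from $p\cdot z\ge-\epsilon$, we get $f\le2\alpha/K$. Outside $R<r<R'$ the sign conditions give $|f|\ge\alpha$. Hence $R<r<R'$ and $|Q|\le2/K$. Now $v\le\epsilon$ gives

$$\sum_i p_i\big(P_i-\min_k P_k\big)\le\tfrac45\gamma,\qquad\sum_j u_j\big(U_j-\min_k U_k\big)\le\tfrac45\gamma.$$

If $p_i\ge2\gamma$ for some $i\le n$, the $i$-th term of the first sum is at least $2\gamma$, which is impossible. So $p_{n+1}\ge1-2n\gamma\ge\gamma$. If $p_i\le\gamma$ for some $i\le n$, then $\min_k P_k=-1$ and the last term is at least $\gamma$, which is also impossible. So all $p_i\ge\gamma$, and the components of $P$ differ by at most $\frac45$. Since $P_{n+1}=0$, we get $\|P\|<1$. The same argument applies to $U$. □

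The second lemma hides a zero at the end of a path, following Hirsch, Papadimitriou and Vavasis (1989). The adversary adapts the separator argument of Gerbner, Keszegh, Pálvölgyi, Rote and Wiener (2012). The additional feature is that some components of the map must vary slowly. We therefore confine the path to their zero set, which is given many sheets connected by ramps.

**Lemma 5.3**

Fix $d\ge0$, $D\ge2$ and $0<\theta\le1$; constants in this lemma depend on these numbers. Let $k:\mathbb Z^d\to\{1,2,4,\dots\}$ satisfy $k(g)\ge k(0)$, and $k(g')\le2k(g)$ for $\|g-g'\|\le1$. Let $W_1,\dots,W_q$ be boxes of lattice points $(g,c)\in\mathbb Z^d_+\times\mathbb Z^D_+$ with $0\in W_1$, and let $T_j$ be the largest number of points on a side of $W_j$. Suppose that, for some numbers $k_j$ and some $\beta$ exceeding a constant:

(i) $k_j\le k(g)\le2k_j$ on $W_j$, and $k_j^{D-1}|W_j|/T_j\ge\beta$;

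(ii) $|W_j\cap W_{j+1}|\ge\theta\max\{|W_j|,|W_{j+1}|\}$, and $W_j$ and $W_{j'}$ share no value of $g$ if $|j-j'|\ge2$.

Then there are a constant $C$ and a family of continuous maps $F=(Z,X):R^d\times R^D\to[-1,1]^d\times[-1,1]^D$ such that:

(1) $Z$ has Lipschitz constant $O(1)$, and $X$ has local Lipschitz constant $O(k(\lfloor a/10\rfloor))$ at $(a,b)$;

(2) at distance at least $C$ from $\{(10g,2c)\mid(g,c)\in\bigcup_jW_j\}$, each component of $F$ equals the sign of the corresponding coordinate whenever that coordinate has absolute value at least 2;

(3) a deterministic algorithm needs $\Omega(\beta\log 2q)$ evaluations in the worst case to find a point with $\|F\|<1$.

**Proof**

*The sheets.* A *block* is a unit lattice cube in $R^D$ together with an affine height function $\ell$ from this cube to $R^d$. Let $e(i)$ denote a unit vector. There are two kinds of blocks.

- The *room* $(g,c)$ has cube $2c+[0,1]^D$ and height $10g$.
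- The *corridor* leaving this room in direction $l$ has cube $2c+e(l)+[0,1]^D$. It leads to the room $(g',c+e(l))$, and its height changes from $10g$ to $10g'$ affinely in $b_l$. Here $g'=g+e(i)$ if $l=1$ and $c_2\equiv i\pmod{d+1}$ with $1\le i\le d$. Otherwise $g'=g$.

On the intersection of the cubes of two blocks, their heights differ by a constant in $10\mathbb Z^d$. This is clear for equal cubes, and different cubes meet only within the cube of a room.

Any two neighbouring lattice points of $W_j$ are joined by a *route* of $O(1)$ rooms and corridors, as follows. Congruences are modulo $d+1$.

- To raise $c_l$ with $l\ge2$, use one corridor.
- To raise $c_1$, first raise $c_2$ until $c_2\equiv0$, then step in direction 1, and then restore $c_2$.
- To raise $g_i$, raise $c_2$ until $c_2\equiv i$ and step in direction 1. Then raise $c_2$ until $c_2\equiv0$, step back in direction 1, and restore $c_2$.

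A route stays over $b\ge0$ and uses only the values of $g$ of its two ends. We retain the rooms of all $W_j$ and their routes. We also retain an *entrance* of height zero, which leads from the room $(0,(-1,\dots,-1))$ to the room $(0,0)$ by raising $c_2,\dots,c_D$ and finally $c_1$.

The *tube* of a retained block is the set of $(a,b)$ with $b$ in its cube and $\|a-\ell(b)\|\le2$. On it put $Z=\mathrm{cl}(a-\ell(b))$. Suppose two points of tubes are at distance $\Delta\le\frac1{10}$. Then the two cubes have a common point within $\Delta$ of both $b$-coordinates. The heights there differ by less than 10, so they agree. Hence $Z$ is well defined on the tubes and has Lipschitz constant $O(1)$.

Choose $C$ so that the set of points described in (2) is at distance at least 1 from all tubes. On this set, and on the column $b\in[-2,-1]^D$, put $Z=\mathrm{cl}(a)$. The only tubes at distance less than 1 from the column belong to the entrance, where the same formula holds. Extend each component of $Z$ to the whole space with the same Lipschitz constant (McShane (1934)) and truncate to $[-1,1]$.

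*The paths.* Divide the room $(g,c)$ and the corridors leaving it into *small cubes* of side $1/k(g)$. The small cubes of the retained blocks are the vertices of a graph $G$. Two of them are adjacent if they lie in one block, or in a corridor and one of its two rooms, and meet in a $(D-1)$-dimensional set. We call this set their *door*. The graph is connected and has bounded degree.

Let $\sigma_0$ be a small cube, with centre $b^0$, in the first room of the entrance, and let $X^0(b)=\mathrm{cl}(2k(0)(b-b^0))$. Outside the interior of $\sigma_0$, the map $X^0$ takes values in the sphere $\mathbb S=\partial[-1,1]^D$. Its degree is 1 on the boundary of $\sigma_0$ and 0 on the boundary of every other small cube.

Given a simple path $\lambda$ in $G$ from $\sigma_0$ to some vertex $\sigma_1$, we define a map $X^\lambda$ on each small cube. On each door crossed by $\lambda$, alter $X^0$ to a Lipschitz map into $\mathbb S$ with the same values on the boundary of the door. Do this so that the degree falls by 1 for the cube being left, and hence rises by 1 for the cube being entered. This is possible since $D\ge2$.

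Every small cube other than $\sigma_1$ now has degree zero. By Hopf's theorem, a map of degree zero from the boundary of a $D$-cube to $\mathbb S$ extends to a map of the cube into $\mathbb S$ (Hatcher (2002, corollary 4.25)). By approximation and radial projection the extension can be taken Lipschitz. We use such extensions along $\lambda$, a Lipschitz extension into $[-1,1]^D$ on $\sigma_1$, and $X^0$ on all small cubes with no crossed door.

Up to scaling and translation only a bounded number of configurations occur. Indeed, $X^0$ is constant over $b\ge0$, it has at most $3^D$ forms on the small cubes of the entrance, and the sides of adjacent small cubes differ by a factor of at most 2. Make one choice for each configuration. Then $X^\lambda$ has Lipschitz constant $O(k(g))$ on each small cube, and it depends there only on how $\lambda$ uses the incident edges.

Put

$$X(a,b)=X^0(b)+\min\{1,\,2-\|a-\ell(b)\|\}\,\big(X^\lambda(b)-X^0(b)\big)$$

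on each tube, and $X=X^0$ elsewhere. The second term agrees where tubes meet and vanishes on the boundary of their union. So (1) and (2) hold.

Suppose $\|F(a,b)\|<1$. If the point were outside the tubes, then $b\in\sigma_0$ and hence $\|a\|<1$, which would put it in a tube after all. In a tube, $\|Z\|<1$ gives $X=X^\lambda$. So the point lies in the tube of the block of $\sigma_1$, over the interior of $\sigma_1$, and it determines $\sigma_1$.

An evaluation of $F$ can be answered by asking, for $O(1)$ edges, whether and in which direction $\lambda$ uses them. It remains to show that $\Omega(\beta\log2q)$ such questions are needed to determine $\sigma_1$.

*Connectivity.* Let $E_j$ be the set of edges with both ends in the rooms and routes of $W_j$. By (ii), $E_j\cap E_{j'}=\emptyset$ if $|j-j'|\ge2$. Give each small cube in a room of $W_j$ a *$j$-weight* equal to its volume divided by $|W_j|$. These weights sum to 1, and each is at most $1/\beta$.

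We use the standard method of canonical paths. Draw $(i,o)$ and $(i',o')$ independently and uniformly from $W_j\times[0,1]^D$, where $o$ is a position within room $i$. Move from $o$ to $o'$ in room $i$, one coordinate at a time. Then move from $i$ to $i'$, one coordinate at a time, along the routes, passing in straight lines between the positions $o'$ of successive rooms. Almost surely this gives a walk in $E_j$.

A door in $E_j$ has area $O(k_j^{1-D})$. So the first stage crosses it with probability $O(k_j^{1-D}/|W_j|)$. In the second stage a given lattice edge is used with probability at most $T_j/|W_j|$, independently of $o'$, and only $O(1)$ routes meet a given block. Thus each edge of $E_j$ is used with probability $O(k_j^{1-D}T_j/|W_j|)=O(1/\beta)$.

Hence there is an integer $\beta'=\Omega(\beta)$ such that, after at most $\beta'$ edges of $E_j$ are removed, the two random ends remain connected in $E_j$ with probability at least $1-\theta/3$. Some component then has $j$-weight at least $1-\theta/3$. If this holds for both $j$ and $j+1$, the two components meet, by (ii).

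*The adversary.* The adversary keeps an interval $\mathcal J$ of indices, initially $\{1,\dots,q\}$, such that at most $\beta'$ edges of $\bigcup_{j\in\mathcal J}E_j$ have been asked. The graph of unasked edges then has one component $\Gamma$ with $j$-weight above $\frac12$ for all $j\in\mathcal J$.

When the count reaches $\beta'$ and $|\mathcal J|\ge3$, the adversary replaces $\mathcal J$ by its first or its last $\lfloor(|\mathcal J|-1)/2\rfloor$ elements. The two corresponding edge sets are disjoint, so one choice brings the count down to at most $\beta'/2$. This can continue for $\Omega(\beta\log2q)$ questions. During this time $\Gamma$ only shrinks, and it keeps at least two vertices.

The adversary also keeps a connected spanning subgraph $G'$, initially $G$. If a newly asked edge is not a bridge of $G'$, it is declared unused and deleted from $G'$. A bridge is kept. It is declared used, in the direction away from $\sigma_0$, exactly when it separates $\sigma_0$ from the updated $\Gamma$. Later deletions do not change the two sides of a bridge. So for every $\sigma_1\in\Gamma$, a simple path in $G'$ from $\sigma_0$ to $\sigma_1$ agrees with all answers. This proves (3). □

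**Proof of theorem 5.1**

Let $T=\lfloor\mu'N\rfloor$ for a sufficiently small constant $\mu'>0$. It suffices to obtain each term of (1.1) separately.

*The term $N^{n+m-1}$, and part (b).* Take $R'=2R$ and $\alpha=1/R$. Apply lemma 5.3 with $d=0$, $D=n+m$, $q=1$ and $k=1$, in the coordinates

$$b=T\big(p_1-\tfrac32\gamma,\dots,p_n-\tfrac32\gamma,\ r-\tfrac32R,\ R(u_1-\tfrac32\gamma),\dots,R(u_{m-1}-\tfrac32\gamma)\big).$$

These have local Lipschitz constant $O(T)$. Let $W_1$ be given by $0\le c_l\le\gamma T/8$ for $l\le n$ and $0\le c_l\le\gamma TR/8$ for $l>n$. By (1) and (2), the sign conditions and the hypotheses of lemma 5.2 hold, and we can take $\beta=\Omega(N^{n+m-1}R^{m-1})$. The choice $R=1$ has $\alpha=1$ and gives $\Omega(N^{n+m-1})$ in (a). The choice $R=Y/4$ gives (b).

*The case $m\ge3$.* Take $\alpha=1$ and $R'=2^{q+3}R\le Y/2$. If $n\ge1$, require also that $R'\le\mu''N$ for a sufficiently small constant $\mu''$. Apply lemma 5.3 with $d=n+1$, $D=m-1$, $Z=(P_1,\dots,P_n,Q)$ and $X=(U_1,\dots,U_{m-1})$, in the coordinates

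$$a_i=\frac Tr\,(p_i-\tfrac32\gamma)\ \ (i\le n),\qquad a_{n+1}=10T\log\frac r{2R},\qquad b_l=T(u_l-\tfrac32\gamma).$$

Let $\log k(g)=\lfloor\log R\rfloor+\lfloor\max\{g_{n+1},0\}/T\rfloor$, and let $W_j$ be given by

$$(j-1)T\le g_{n+1}<(j+1)T,\qquad0\le g_i\le\frac{\gamma T}{400\cdot2^jR}\ \ (i\le n),\qquad0\le c_l\le\frac{\gamma T}8.$$

Conditions (i) and (ii) hold with $\theta=2^{-n-1}$ and

$$\beta=\Omega\Big(N^{n+m-1}\min_{1\le j\le q}(2^jR)^{m-n-2}\Big).$$

The coordinates have local Lipschitz constant $O(T/r)$, and $k(\lfloor a/10\rfloor)\le\max\{R,r/2\}\le2r$. So (1) gives the Lipschitz bounds of lemma 5.2.

To check the sign conditions, take a point within distance $C$ of $(10g,2c)$ with $(g,c)\in W_j$. It satisfies $R<r<2^{j+3}R\le R'$ and $|u_l-\frac32\gamma|<\gamma/2$ for $l<m$. For $i\le n$ it satisfies $|p_i-\frac32\gamma|\le\gamma/5+CR'/T<\gamma/2$. Hence (2) applies wherever a sign is prescribed. There the relevant coordinate has absolute value at least 2; for $a_i$ with $i\le n$ this follows from $\gamma T/(4R')\ge2$.

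We now choose the parameters in three ways.

- Replace $n$ by $0$, and take $q=1$ and $R=Y/32$. This gives $\Omega(N^{m-1}Y^{m-2})$.
- Let $m>n+2$. If $Y\le\mu''N$, then $q=1$ and $R=Y/32$ give $\Omega(N^{n+m-1}Y^{m-n-2})$. If $Y>\mu''N$, this term is $O(N^{m-1}Y^{m-2})$.
- Let $m=n+2$. Take $R=1$ and the largest $q$ with $2^{q+4}\le\min\{Y,\mu''N\}$. If $Y\le N^2$, this gives $\Omega(N^{n+m-1}\log\log Y)$. If $Y>N^2$, this term is again $O(N^{m-1}Y^{m-2})$.

*The cases $m=2$ and $m=1$.* Use lemma 5.2 directly, with $n=0$, $\alpha=1$, $R'=2R$ and $Q=\mathrm{cl}(T(r-\frac32R)/R)$.

For $m=2$ take $R=Y/4$ and $U_1=\mathrm{cl}(TRu_1-2i)$, where $i$ is an integer with $\gamma TR+1\le2i\le2\gamma TR-1$. This gives $\Omega(Y)$ instances, whose solutions lie in the disjoint intervals $|TRu_1-2i|<1$.

For $m=1$ take $R\in\{1,8,64,\dots\}$ with $R\le Y/4$. This gives $\Omega(\log Y)$ instances, whose solutions lie in the disjoint intervals $R/2<r<4R$.

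In both families the value of $v$ at a given point is the same for all instances whose interval lies to its left, and likewise for all whose interval lies to its right. So from $\nu$ remaining instances an adversary can keep at least $(\nu-1)/2$ after each evaluation. This gives $\Omega(\log Y)$ and $\Omega(\log\log Y)$ respectively. □
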